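# The exact price of dependence in sparse additive auto-regressive networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a stationary $d$-variate time series in which each coordinate is driven by smooth functions of at most $s$ coordinates at the previous time. Zhou and Raskutti bounded the in-sample error in this model in terms of the number of nearly independent blocks among $T$ observations. We ask how many blocks are needed to forecast. For Gaussian noise and kernels with Fourier eigenfunctions, we show that in high dimensions the minimax error under the stationary law is, up to constants,
$$s\epsilon_T^2+\frac{s\log d}{T}+\frac{(s\log d)^2}{mT}.$$
Here $\epsilon_T$ is the univariate rate, and $m$ is a number of blocks determined by the $\beta$-mixing coefficients, which may decay at any rate. Dependence therefore has an unavoidable cost, which is quadratic in the sparsity and does not involve the smoothness. A polynomial-time estimator attains the rate.

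## 1 Introduction

An influence network is usually fitted in order to be used after the observation window has closed. By then the system may be in a collective state that never occurred in the data. Mixing assumptions limit this danger, and it is natural to ask how much mixing a forecaster needs.

Zhou and Raskutti [19] introduced non-parametric sparse additive auto-regressive networks. For a node with $s$ parents, their Theorem 1 states a bound of order
$$s\Big(\frac{\log(dT)}{\sqrt{mT}}+\sqrt{\frac mT}\,\tilde\epsilon_m^2\Big)$$
on the error at the observed points. Their $m$ is a number of blocks set by the mixing coefficients, and $\tilde\epsilon_m$ is a univariate rate with $m$ samples. At $m=T$ this matches, up to logarithms, the rate for independent data [15]. They give no lower bound involving $m$.

Later work shows that dependence often leaves the leading term unchanged. Yang et al. [18] obtain the univariate rate for bounded in-degree under geometric mixing. For general classes, Ziemann and Tu [20] and Ziemann et al. [21] obtain the independent-data rate for the population error after a burn-in. Their burn-in compares the number of blocks with a complexity of the whole class. For linear regression with independent noise, Nagaraj et al. [12] prove upper and lower bounds in which the mixing time affects only the burn-in. Deb and Mukherjee [6] study trade-offs between dependence and complexity. To our knowledge, the minimax dependence on mixing has not been determined for any sparse additive network model.

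### 1.1 Our contributions

- We determine the minimax stationary error, with no logarithmic gap, for the Gaussian link and the Fourier basis.
- The lower bound identifies what dependence costs. Edges too weak to be detected one by one add up coherently when a rare regime moves all the parents of a node together. We construct such regimes inside the model, with prescribed mixing coefficients.
- The upper bound shows that the non-parametric error does not accumulate in this way. One step of noise removes the collective effect of high frequencies, and the low frequencies can be estimated at a parametric rate.

Sections 2 and 3 describe the setting and the estimator, and Section 4 states the results. Sections 5 and 6 prove the upper and lower bounds. Four technical lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Reproducing kernel Hilbert spaces

Edge functions are real and $2\pi$-periodic, with mean zero over a period. Write $g[\omega]$ for the Fourier coefficients, and set
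$$\|g\|_2^2=\sum_{\omega\ne0}|g[\omega]|^2,\qquad \|g\|_{\mathcal H}^2=\sum_{\omega\neq0}|g[\omega]|^2/\mu_{|\omega|}.$$
We treat both eigenvalue examples of [19]:

- **Sobolev:** $\mu_\omega=\omega^{-2\alpha}$ with $\alpha>1/2$, and $\epsilon_T^2=T^{-2\alpha/(2\alpha+1)}$.
- **Finite rank:** $\mu_\omega=1\{\omega\le\xi\}$, and $\epsilon_T^2=\xi/T$.

Constants $c,C>0$ may change from line to line. They depend only on $\alpha$ or $\xi$, and in the lower bound also on the parameter $\delta$ of Assumption 2. We have $\|g\|_\infty\le C\|g\|_{\mathcal H}$. In the Sobolev case we also have the standard interpolation inequality
$$\|g\|_\infty\le C\|g\|_2^{1-1/(2\alpha)}\|g\|_{\mathcal H}^{1/(2\alpha)}.\tag{1}$$

Let $\mathcal T_N$ consist of the functions with frequencies $1\le|\omega|\le N$. On this space $\|g\|_\infty\le\sqrt{2N}\|g\|_2$. We write $g=g^{\le N}+g^{>N}$ for the split at frequency $N$.

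For an additive function $g(x)=\sum_kg_k(x_k)$, put $\|g\|_2^2=\sum_k\|g_k\|_2^2$ and $\|g\|_{2,1}=\sum_k\|g_k\|_2$. It is *$s$-sparse* if at most $s$ components are non-zero. It lies in $\mathcal T_N^d$ if every component lies in $\mathcal T_N$.

### 2.2 Mixing

A stationary Markov chain with kernel $P$ and law $\pi$ has mixing coefficients
$$\beta(\ell)=\int\|P^\ell(x,\cdot)-\pi\|_{\rm TV}\,\pi(dx).$$
A *profile* is a non-increasing function $b:\{1,2,\dots\}\to[0,1]$ with $b(1)=1$. Throughout,
$$\Lambda=\log(dT),\qquad \nu^2=\Lambda/T,\qquad\lambda^2=\epsilon_T^2+\nu^2 .$$

**Definition 1.** For $\nu\le1$, the *critical block length* and the *number of blocks* of a profile are
$$L=\max\{\ell\ge1: b(\ell)\ge\ell\nu^2\},\qquad m=T/L.$$

Always $\Lambda\le m\le T$. This block length differs from the one in [19], which is chosen to make $T\beta(\ell)$ small.

## 3 Model and estimator

### 3.1 The network model

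With the Gaussian link, the model of [19] is
$$X_{t+1,j}=v_j+f_j^*(X_t)+w_{t+1,j},\qquad f^*_j(x)=\sum_{k=1}^df^*_{j,k}(x_k).$$
The $w_{t,j}$ are independent $N(0,1)$ variables and the offsets $v_j$ are known. Each $f_j^*$ is $s$-sparse, with $\|f^*_{j,k}\|_{\mathcal H}\le1$. The drift is bounded, so there is a unique stationary law $\pi$. We observe a stationary path $X_0,\dots,X_T$.

Let $\mathcal P(b)$ be the set of networks $(v,f^*)$ with $\beta(\ell)\le b(\ell)$ for all $\ell$. Fix a node $j$, write $f=f_j^*$, and define
$$\mathfrak M(b)=\inf_{\hat f}\sup_{\mathcal P(b)}\mathbb E\|\hat f-f\|_\pi^2,\qquad\|g\|_\pi^2=\int g^2d\pi .$$
This is the minimax excess error of a one-step forecast from a fresh stationary state. The infimum is over all estimators, additive or not.

Given the past, $X_t$ has law $Q_\theta=N(\theta,I_d)$ for some $\theta$. Modulo $2\pi$, its coordinates are independent with densities $p(\cdot-\theta_k)$ relative to the uniform law. Here $p[\omega]=e^{-\omega^2/2}$ and $0<p_-\le p\le p_+$. Hence, for additive $g$,
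$$\begin{gathered}p_-\|g\|_2^2\le{\rm Var}_{Q_\theta}\,g\le p_+\|g\|_2^2,\qquad Q_\theta g^2\le p_+\|g\|_{2,1}^2,\\ |Q_\theta g_k|\le\sum_\omega e^{-\omega^2/2}|g_k[\omega]|.\end{gathered}\tag{2}$$

### 3.2 A three-stage estimator

Let $n=\lfloor(T-1)/6\rfloor$. For $1\le i\le3n$ put
$$U_i=X_{2i},\qquad Y_i=X_{2i+1,j}-v_j=f(U_i)+w_i.$$
Let $\mathcal G_i=\sigma(X_0,\dots,X_{2i+1})$. Given $\mathcal G_{i-1}$, the vector $U_i$ has a law $Q_i$ of the form $Q_\theta$, and $w_i$ is an independent $N(0,1)$ variable.

The three stages use consecutive batches of $n$ pairs. We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm on the current batch. Fix $\gamma\in(0,1]$ such that
$$\sum_\omega e^{-\omega^2/2}(e^{\gamma|\omega|}-1)\le p_-/2,\tag{3}$$
and let $J=\lceil2\gamma^{-1}\log T\rceil$. The constants $A_1,A_2,A_3,c_*$ below are chosen in that order in the proofs.

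**Stage 1 (pilot).** In the finite-rank case set $\tilde f=0$. Otherwise let $N=\lfloor\lambda^{-1/\alpha}\rfloor$, and let $\tilde g$ minimize
$$\tfrac12\|Y-g\|_n^2+A_1\lambda\|g\|_{2,1}\quad\text{over }g\in\mathcal T_N^d\text{ with }\max_k\|g_k\|_{\mathcal H}\le1 .$$
This is a version of the estimator of [16]. Let $\tilde f$ keep the $s$ components of $\tilde g$ that are largest in $\|\cdot\|_2$.

**Stage 2 (low frequencies).** Let $\hat g$ minimize $\tfrac12\|Y-\tilde f-g\|_n^2+A_2\nu\|g\|_{2,1}$ over $g\in\mathcal T_J^d$.

**Stage 3 (blocks).** Take a $1/2$-net of the unit ball of $(\mathcal T_J,\|\cdot\|_2)$ consisting of at most $C^J$ lattice points of that ball. Let $\mathcal A$ be the set of functions $x\mapsto a(x_k)$ with $a$ in the net and $k\le d$. Then $|\mathcal A|\le dT^C$, and the convex hull of $\mathcal A$ contains $\{u\in\mathcal T_J^d:\|u\|_{2,1}\le1/2\}$.

Cut the third batch into blocks of length $L$. Keep the complete even-numbered blocks $I_1,\dots,I_{m'}$. Set
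$$R=A_3s\nu,\qquad\eta=c_*\min\{\nu,1/(RL)\}.$$
Starting from the uniform distribution $q_1$ on $\mathcal A$, run the exponentiated gradient algorithm [11] with mini-batches [7]:
$$u^{(r)}=R\sum_aq_r(a)a,\qquad q_{r+1}(a)\propto q_r(a)e^{\eta G_r(a)},$$
$$G_r(a)=\sum_{i\in I_r}a(U_i)\big(Y_i-(\tilde f+\hat g+u^{(r)})(U_i)\big).$$
The estimator $\hat f$ is $\tilde f+\hat g+\frac1{m'}\sum_ru^{(r)}$, clipped to an interval $[-Cs,Cs]$ that contains the range of every admissible $f$. Computing it takes two convex programs and a number of further operations polynomial in $d$ and $T$.

## 4 Main results

### 4.1 Assumptions

The constants $C_0,C_1$ are sufficiently large, and are chosen last.

**Assumption 1 (Sample size).** $T\ge C_0$ and $s\lambda^2\le(\log T)^{-C_0}$.

*Remark.* Up to the logarithm, this is needed for consistency even with independent data.

**Assumption 2 (High dimension).** For a fixed $\delta\in(0,1)$, $\max(T,s^2)\le d^{1-\delta}$. Moreover $s\ge C_1\log d$, and $b(\ell)=1$ for $\ell\le C_1\log d$.

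*Remark.* Only the lower bound uses this assumption. The condition on $b$ is mild: even $d$ independent copies of a non-trivial scalar auto-regression need order $\log d$ steps to mix.

### 4.2 Main theorems

**Theorem 1.** *Under Assumption 1, for every profile $b$, the three-stage estimator satisfies*
$$\sup_{\mathcal P(b)}\mathbb E\|\hat f-f\|_\pi^2\le C\Big(s\epsilon_T^2+\frac{s\Lambda}T+\frac{(s\Lambda)^2}{mT}\Big).$$

**Theorem 2.** *Under Assumptions 1 and 2,*
$$\mathfrak M(b)\ge c\Big(s\epsilon_T^2+\frac{s\Lambda}T+\frac{(s\Lambda)^2}{mT}\Big).$$

- Under both assumptions $\Lambda\asymp\log d$, and the independent-data rate is attainable if and only if
$$m\gtrsim\frac{s\log^2d}{T\epsilon_T^2+\log d}.$$
This threshold decreases as the functions become rougher. The complexity $s(T\epsilon_T^2+\log d)$ of the class increases.
- For bounded $s$, Theorem 1 gives $\epsilon_T^2+\Lambda/T$ however slowly the chain mixes.
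- The third term is specific to forecasting. By Theorem 3 below, the edge functions can be estimated in $\|\cdot\|_2^2$ at rate $s\lambda^2$ for every profile.
- The estimator uses $s$, the kernel and $L$. We do not address adaptation to these, other link functions, or sharpness outside Assumption 2.

### 4.3 Examples

Both corollaries follow by evaluating Definition 1, under Assumptions 1 and 2.

**Corollary 1 (no mixing condition).** *If $b\equiv1$, then $\mathfrak M(b)\asymp s\epsilon_T^2+s^2\log d/T$.*

**Corollary 2 (algebraic mixing).** *If $b(\ell)=\min\{1,(\tau/\ell)^{r_\beta}\}$ with $r_\beta>0$ and $C_1\log d\le\tau\le T/\Lambda$, then*
$$\mathfrak M(b)\asymp s\epsilon_T^2+\frac{s\log d}T+\frac{s^2\log d}{T}\Big(\frac{\tau\log d}T\Big)^{r_\beta/(r_\beta+1)}.$$

For instance, take a Sobolev kernel, $d=T^3$, $\tau=C_1\log d$ and $s=\lceil T^x\rceil$ with $0<x<\frac{2\alpha}{2\alpha+1}$. The independent-data rate holds exactly when $x<\frac1{2\alpha+1}+\frac{r_\beta}{r_\beta+1}$. It therefore holds for all these $x$ **if and only if $r_\beta\ge\alpha-1/2$**. The condition $r_\beta>1$ used in [19] is in general neither necessary nor sufficient for this rate in the stationary error.

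## 5 Proof of the upper bound (Theorem 1)

### 5.1 Treating high frequencies as noise

Call an additive function $h$ *noise-like* if
$$\max_k\|h_k\|_\infty\le C,\qquad\|h\|_2^2\le Cs\lambda^2,\qquad\sum_k\sup_\theta|Q_\theta h_k|\le C/T .$$
Then $\sup_\theta Q_\theta h^2\le Cs\lambda^2$ by (2).

Suppose $h$ is $2s$-sparse, $\|h_k\|_{\mathcal H}\le2$, $\|h\|_2^2\le Cs\lambda^2$ and $h^{\le J}=0$. Then $h$ is noise-like, because $\sum_{|\omega|>J}e^{-\omega^2/2}\le CT^{-2}$ and $s\le T$.

**Lemma 1.** *Let $U\sim Q_\theta$, let $w\sim N(0,1)$ be independent of $U$, and let $h$ be noise-like.*

1. *$\mathbb E[e^{|h(U)|}\mid U_k]\le C$ for each coordinate $U_k$.*
2. *If $a\in\mathcal T_J$, $\|a\|_2\le1$ and $V=a(U_k)(w+h(U))$, then $\mathbb Ee^{t(V-\mathbb EV)}\le e^{Ct^2}$ for $|t|\le c/\sqrt J$.*
3. *If $g$ is additive, $\|g\|_2\le B$ and $\max_k\|g_k\|_\infty\le B$, then $Q_\theta e^{-g^2/B^2}\le e^{-c\|g\|_2^2/B^2}$.*

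The pilot error $\Delta=f-\tilde f$ is $2s$-sparse, with $\|\Delta_k\|_{\mathcal H}\le2$.

**Lemma 2.** *With probability at least $1-CT^{-2}$, $\|\Delta^{>J}\|_2^2\le Cs\lambda^2$.*

### 5.2 Separating the low frequencies

The next result replaces the non-parametric scale $\lambda$ by the parametric scale $\nu$ in the part of the error that can add up coherently.

**Theorem 3.** *Under Assumption 1, and from any initial state, there is an event $\mathcal E\in\mathcal G_{2n}$ of probability at least $1-CT^{-2}$ on which*
$$f-\tilde f-\hat g=h+u^*.$$
*Here $h$ and $u^*$ are $\mathcal G_{2n}$-measurable, $h$ is noise-like, and $u^*\in\mathcal T_J^d$ satisfies $\|u^*\|_2\le C\sqrt s\,\nu$ and $\|u^*\|_{2,1}\le Cs\nu$.*

Condition on $\mathcal G_n$, and suppose the event of Lemma 2 holds. Then $z=\Delta^{>J}$ is fixed and noise-like. On the second batch define
$$\langle g,g'\rangle_Q=\frac1n\sum_iQ_i(gg').$$
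By (2), $\|g\|_Q^2\ge p_-\|g\|_2^2$.

Let $\bar p_k$ be the average over the batch of the densities of coordinate $k$ under $Q_i$. Then $p_-\le\bar p_k\le p_+$ and $|\bar p_k[\omega]|\le e^{-\omega^2/2}$. Let $y_k$ be the orthogonal projection of $z_k$ on $\mathcal T_J$ in $L^2(\bar p_k)$, and put $h=z-y$.

**Lemma 3.** *The function $h$ is noise-like.*

*Proof.* We have $\|y_k\|_2+\|h_k\|_2\le C\|z_k\|_2$. Hence $\|h\|_2^2\le Cs\lambda^2$ and $\|h_k\|_\infty\le C+C\sqrt{Js}\,\lambda\le C$.

For the means we use the exponential weights of Combes and Thomas [5]. Let $\Gamma$ multiply frequency $\omega$ by $e^{\gamma(J-|\omega|)_+}$. Since $(\Gamma^2-I)h_k\in\mathcal T_J$, orthogonality gives, in the uniform inner product,
$$\langle\Gamma h_k,(\Gamma\bar p_k\Gamma^{-1})\Gamma h_k\rangle=\langle\Gamma^2h_k,\bar p_kh_k\rangle=\langle h_k,\bar p_kh_k\rangle\le p_+\|z_k\|_2^2 .$$
The $(\omega,\omega')$ entry of $\Gamma\bar p_k\Gamma^{-1}-\bar p_k$ has modulus at most $e^{-(\omega-\omega')^2/2}(e^{\gamma|\omega-\omega'|}-1)$. By (3) and Schur's test, this operator has norm at most $p_-/2$. Thus $\|\Gamma h_k\|_2\le C\|z_k\|_2$, and
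$$|h_k[\omega]|\le Ce^{\gamma|\omega|}T^{-2}\|z_k\|_2.$$
Insert this in (2) and sum over $k$. ∎

**Lemma 4.** *Put $[u]^2=\|u\|_Q^2+p_+\|u\|_{2,1}^2/s$. With conditional probability at least $1-CT^{-2}$, all $u,u'\in\mathcal T_J^d$ satisfy*
$$|\langle u,w+z\rangle_n-\langle u,z\rangle_Q|\le C\nu\|u\|_{2,1},\tag{4}$$
$$|\langle u,u'\rangle_n-\langle u,u'\rangle_Q|\le C(s\nu^2\log^3T)^{1/2}\,[u][u'].\tag{5}$$

*Proof of Theorem 3.* Let $\mathcal E$ be the event on which the conclusions of Lemmas 2 and 4 hold. The function $g^\circ=\Delta^{\le J}+y$ is $2s$-sparse, and $\Delta=g^\circ+h$. With $u=\hat g-g^\circ$, optimality of $\hat g$ gives
$$\tfrac12\|u\|_n^2+A_2\nu\|u\|_{2,1}\le\langle u,w+h\rangle_n+2A_2\nu\sqrt{2s}\,\|u\|_2 .\tag{6}$$
Write
$$\langle u,w+h\rangle_n=\big(\langle u,w+z\rangle_n-\langle u,z\rangle_Q\big)-\big(\langle u,y\rangle_n-\langle u,y\rangle_Q\big)+\langle u,h\rangle_Q .$$
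We bound the three terms in turn.

The first is controlled by (4).

For the second, $y=z-h$ is $2s$-sparse and noise-like, so $[y]\le C\sqrt s\lambda$. By (5) and Assumption 1, the term is at most $C\sqrt s\,\nu[u]$ in absolute value.

In the third, $\langle u_k,h_k\rangle_Q=0$ by construction. For $k\ne l$, conditional independence gives $Q_i(u_kh_l)=Q_iu_k\,Q_ih_l$. By Lemma 3, the term is at most $C\|u\|_{2,1}/T$.

Altogether $\langle u,w+h\rangle_n\le C'\nu(\|u\|_{2,1}+\sqrt s\|u\|_Q)$. With $A_2=2C'$, inequality (6) becomes
$$\tfrac12\|u\|_n^2+C'\nu\|u\|_{2,1}\le C\sqrt s\,\nu\|u\|_Q .\tag{7}$$
In particular $[u]\le C\|u\|_Q$, so (5) and Assumption 1 give $\|u\|_n^2\ge\|u\|_Q^2/2$. Now (7) yields $\|u\|_Q\le C\sqrt s\,\nu$ and $\|u\|_{2,1}\le Cs\nu$. Take $u^*=-u$. ∎

### 5.3 Learning from the blocks

Choose $A_3$ so that $\|u^*\|_{2,1}\le R/2$ on $\mathcal E$. Then $u^*/R$ lies in the convex hull of $\mathcal A$. Write $\mathbb E'$ for expectation restricted to $\mathcal E$, and put $\varphi_r=u^*-u^{(r)}$, so that $\|\varphi_r\|_{2,1}\le2R$.

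Decompose $G_r=\bar G_r+M_r$, where
$$\bar G_r(a)=\sum_{i\in I_r}Q_i\big(a(\varphi_r+h)\big).$$
All three maps are linear in $a$. By Cauchy–Schwarz,
$$\log\sum_aq_r(a)e^{\eta G_r(a)}\le\tfrac12\log\sum_aq_r(a)e^{2\eta\bar G_r(a)}+\tfrac12\log\sum_aq_r(a)e^{2\eta M_r(a)}.\tag{8}$$

Since $\bar G_r(a)^2\le p_+L\sum_{i\in I_r}Q_i(\varphi_r+h)^2$, Hoeffding's lemma bounds the first term on the right by
$$\frac\eta R\bar G_r(u^{(r)})+p_+\eta^2L\sum_{i\in I_r}Q_i(\varphi_r+h)^2 .$$

The increments of $M_r(a)$ are the conditionally centred versions of $a(w+h)+a\varphi_r$. Lemma 1(2) applies to the first summand. The second is bounded by $4JR$ and has second moment at most $2JQ_i\varphi_r^2$. Both $\eta\sqrt J$ and $\eta JR$ are small by Assumption 1. By Cauchy–Schwarz, each increment therefore has conditional moment generating function at $2\eta$ at most $\exp\{C\eta^2(1+JQ_i\varphi_r^2)\}$. It follows that
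$$\sum_aq_r(a)\exp\Big\{2\eta M_r(a)-C\eta^2\sum_{i\in I_r}(1+JQ_i\varphi_r^2)\Big\}$$
has conditional mean at most one at the start of the block. By Jensen's inequality, the second term on the right of (8) has $\mathbb E'$-expectation at most $C\eta^2\,\mathbb E'\sum_{i\in I_r}(1+JQ_i\varphi_r^2)$.

Summed over $r$, the left side of (8) telescopes to
$$\log\Big(\frac1{|\mathcal A|}\sum_ae^{\eta\sum_rG_r(a)}\Big)\ge\frac\eta R\sum_rG_r(u^*)-C\Lambda .$$
Also $\mathbb E'G_r(u^*)=\mathbb E'\bar G_r(u^*)$. With sums running over $r$ and $i\in I_r$, we obtain
$$\mathbb E'\sum Q_i\big(\varphi_r(\varphi_r+h)\big)\le\frac{CR\Lambda}\eta+C\eta R\,\mathbb E'\sum\big\{1+JQ_i\varphi_r^2+LQ_i(\varphi_r+h)^2\big\}.$$

Now use $\varphi(\varphi+h)\ge(\varphi^2-h^2)/2$ and $\eta R(J+L)\le2c_*$. For small $c_*$, the terms in $\varphi_r^2$ on the right are absorbed on the left. Since $L\le T/\Lambda\le n/2$, we have $m'L\ge n/4$. Therefore
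$$\frac1{m'L}\mathbb E'\sum Q_i\varphi_r^2\le C\Big(s\lambda^2+\frac{R\nu^2}\eta+\eta R\Big)\le C(s\lambda^2+R^2L\nu^2).\tag{9}$$

### 5.4 Completing the proof

Mixing enters only in this step. For $i\in I_r$, both $\varphi_r$ and $\mathcal E$ are determined by time $2i-2L-1$. Moreover $Q_i\varphi_r^2=(P\varphi_r^2)(X_{2i-1})$. The function $P\varphi_r^2$ takes values in $[0,4p_+R^2]$ and has $\pi$-mean $\|\varphi_r\|_\pi^2$. The Markov property gives
$$\mathbb E'\|\varphi_r\|_\pi^2\le\mathbb E'Q_i\varphi_r^2+4p_+R^2\beta(2L).$$
By Definition 1, $\beta(2L)\le b(L+1)<2L\nu^2$.

The law $\pi$ is a mixture of laws $Q_\theta$, so $\|h\|_\pi^2\le Cs\lambda^2$. Convexity and (9) now give
$$\mathbb E'\|\hat f-f\|_\pi^2\le C(s\lambda^2+s^2\nu^4L).$$
Because of the clipping, the complement of $\mathcal E$ contributes at most $Cs^2T^{-2}\le Cs\lambda^2$. Finally, $s^2\nu^4L=(s\Lambda)^2/(mT)$. ∎

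## 6 Proof of the lower bound (Theorem 2)

We build about $\log d$ regimes, each of stationary mass about $1/m$. Each is absent from the data with constant probability, and an absent regime costs $s^2\log d/T$ when it occurs. The use of rare points follows [8]. The scale $s^2\log d/T$ is familiar from linear functionals of sparse vectors [3, 4].

The assumptions imply that $d$ is large, $\Lambda\le2\log d$ and $L\ge\lfloor C_1\log d\rfloor$.

### 6.1 Building reliable gates

We adapt von Neumann's multiplexing [13]. A *bundle* is a set of $n_0=\lceil C\log d\rceil$ nodes with the same offset and incoming edges. Their common conditional mean $\theta_t$ is the *phase* of the bundle. Its *output* is
$$\sigma_t=\frac{\sqrt e}{n_0}\sum_k\sin X_{t,k}={\rm Im}(\zeta_te^{\mathrm i\theta_t}),\qquad\zeta_t=\frac{\sqrt e}{n_0}\sum_ke^{\mathrm iw_{t,k}}.$$
The *multipliers* $\zeta_t$ have mean one and are independent across bundles and times.

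A phase at time $t+1$ can be any affine function of two outputs at time $t$, with coefficients bounded by 4. This needs at most $2n_0\le s$ edges per node, each of $\mathcal H$-norm at most one. We use three devices.

- A *relay* is one bundle with phase $\frac\pi2\sigma$, where $\sigma$ is the output of its input bundle.
- An *OR gate* is two bundles in series. The first has phase $\frac\pi4(\sigma+\sigma'+1)$. The second has phase $\pi/\sqrt2$ times the output of the first.
- A *trigger* starts with a parentless bundle of phase 0 and output $\sigma$. This feeds a bundle of phase $\vartheta+\sigma/4$, where $|\vartheta|\le1$. A line of $D=\lceil60\log d\rceil$ relays follows.

A phase *encodes* 0 or 1 if it is within $\varepsilon_0$ of $-\pi/2$ or $\pi/2$, respectively. A multiplier is *good* if $|\zeta-1|\le\eta_0$.

**Lemma 5.** *The absolute constants $\varepsilon_0\le1/10$ and $\eta_0$, and the constant in $n_0$, can be chosen so that the following hold.*

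1. *With fixed good multipliers, a relay or OR gate maps encodings of given bits to an encoding of the correct output. On those inputs it is $1/2$-Lipschitz for the maximum norm.*
2. *A multiplier is bad with probability at most $d^{-10}$. The last phase of a trigger encodes no bit with probability at most $d^{-9}$.*
3. *For some $\vartheta$, the last phase of a trigger is positive with probability exactly $1/T$.*

Fix this $\vartheta$, and call either event in part 2 a *fault*. In any $3T$ time steps, a fault occurs with probability at most $d^{-6}$.

### 6.2 Constructing the network

Let $K$ and $W$ be the largest powers of two with $2^K\le d^{\delta/8}$ and $W\le L/4$. Put
$$M=\lceil sd^{\delta/4}\rceil,\qquad a^2=\frac{\delta\log d}{128\,T}.$$
Then $c\Lambda\le K\le\Lambda/4$ and $KW\le T/16$. The network has five layers.

1. There are $K$ triggers. Let $\chi_{t,r}$ indicate that the last phase of trigger $r$ is positive at time $t$. These bits use disjoint noise variables, so they are independent Bernoulli$(1/T)$ variables.
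2. Trigger $r$ feeds a line of $2W$ relays. A balanced tree of OR gates reads every second relay.
3. For each $\kappa\in\{0,1\}^K$ there is a balanced OR tree with $K$ inputs. Input $r$ is the root of the $r$th tree of layer 2 if $\kappa_r=1$. Otherwise it is a parentless bundle of phase $-\pi/2$.
4. The root of tree $\kappa$ feeds $sM$ separate lines of $D$ relays. One node in the last bundle of each line is a *readout* of group $\kappa$. Each group is split into $s$ bins of size $M$.
5. The target $j$ has offset zero, no children, and $f(x)=a\sum_{k\in S}\sin x_k$. The set $S$ contains one readout from each bin of one group $\kappa$.

This uses at most $C(T+s^2d^{\delta/2})\log^2d\le d$ nodes. The remaining nodes are isolated. Only the incoming edges of $j$ depend on $(\kappa,S)$.

Let $t_0=2\log_2(KW)+D$, and define
$$B_{t,r}=\max_{1\le l\le W}\chi_{t-t_0-2l,\,r},\qquad B_t(\kappa)=\max_r\kappa_rB_{t,r}.$$
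In the absence of faults, the readouts of group $\kappa$ at time $t$ have phases encoding $B_t(\kappa)$.

### 6.3 Verifying the mixing condition

The network is acyclic, and its longest path has length at most $2W+C\log d<L$. So $X_\ell$ is a function of the noise at times in $(\ell-L,\ell]$. Hence $\beta(\ell)=0$ for $\ell>L$.

Now let $C_1\log d<\ell\le L$. Couple two stationary copies, using independent noise up to time 0 and common noise afterwards. Let $\theta_\ell,\theta'_\ell\in\mathbb R^d$ be their conditional means at time $\ell$. Convexity of total variation and the bound for Gaussian shifts give
$$\beta(\ell)\le\mathbb E\min\{1,\|\theta_\ell-\theta'_\ell\|_2\}.$$

Outside an event of probability $2KL/T+2d^{-6}$, neither copy has a fault or a bit $\chi_{t,r}=1$ in $(\ell-L,\ell]$. Then every gate input in layers 2–4 on which $X_\ell$ depends encodes 0.

Trace a phase backwards from time $\ell$. Each gate takes at most two steps and halves the discrepancy between the copies. Parentless bundles have equal phases, and so do triggers from time $D+2$ on. A backward path that meets neither passes at least $(\ell-D-4)/2$ gates before it reaches time $D+2$. At that point the discrepancy is at most $2\varepsilon_0$.

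The target and the first bundles of OR gates are $Cs$-Lipschitz in the preceding phases. For large $C_1$ we conclude that
$$\|\theta_\ell-\theta'_\ell\|_2\le Cs\sqrt d\,2^{-(\ell-D)/2}\le d^{-6}.$$
Therefore
$$\beta(\ell)\le L\nu^2/2+3d^{-6}\le L\nu^2\le b(L)\le b(\ell).$$
For $\ell\le C_1\log d$ we have $b(\ell)=1$. Thus every network in the family lies in $\mathcal P(b)$.

### 6.4 Reducing to a regression problem

Draw $\kappa$ uniformly, and then $S$ uniformly given $\kappa$. Let $X'$ be an independent stationary path of the same network. The Bayes risk of $\hat f$ is $\mathbb E(\hat f(X'_0)-f(X_0'))^2$.

The target coordinates visible to $\hat f(X_0')$ are the responses at times $-1,\dots,T-1$ of $X$ and at time $-1$ of $X'$. Call these $T+2$ times *rows*. Let $Z_{i,k}$ be the sine of readout $k$ in row $i$, and let $Z_k'=\sin X'_{0,k}$. The responses are
$$Y_i=a\sum_{k\in S}Z_{i,k}+w_i .$$

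Reveal all non-target coordinates of both paths to the estimator. Their law does not depend on $(\kappa,S)$, so the posterior depends only on $(Z,Y)$. Hence
$$\mathfrak M(b)\ge\inf_{|\psi|\le as}\mathbb E\Big(\psi(Z,Z',Y)-a\sum_{k\in S}Z_k'\Big)^2.\tag{10}$$

Define an *ideal law* as follows. In each line of layer 4, replace the phase of the first bundle by the exact value $\pm\pi/2$ prescribed by the trigger bits. Without faults, this changes each readout mean by at most $2^{1-D}$.

Given all the noise upstream, the readouts are independent Gaussians. So the joint law of $(\kappa,S,Z,Z',Y)$ changes in total variation by at most
$$2d^{-6}+\sqrt{d(T+3)}\,2^{1-D}\le d^{-3}.$$
The right side of (10) therefore changes by at most $4a^2s^2d^{-3}$.

From now on we use the ideal law and condition on the trigger bits of both paths. The entries of $Z$ and $Z'$ are then independent, since they use disjoint noise variables. An entry of group $\kappa$ has one of two fixed laws, according to the value of $B(\kappa)$ at its time. The mean of an entry is $e^{-1/2}\mathbb E\sin\theta$, where $\theta$ is its phase. This is at most $-1/2$ for the value 0 and at least $1/2$ for the value 1.

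Let $P_\kappa$ be the conditional law of $(Z,Y)$ given $\kappa$, and let $P_\kappa^0$ be the product of its two marginals. The law $P^0_\kappa$ depends on $\kappa$ only through the values of $B(\kappa)$ in the rows.

**Lemma 6.** $\|P_\kappa-P^0_\kappa\|_{\rm TV}\le1/4$.

*Proof.* We use the second-moment method, as in [10]. Given $S$, the rows are independent, and the law of $Y$ does not depend on $S$. Let $\mathcal L_{i,S}$ be the likelihood ratio of row $i$ with respect to $P_\kappa^0$. For independent supports $S,S'$,
$$1+\chi^2(P_\kappa,P_\kappa^0)=\mathbb E_{S,S'}\prod_i\mathbb E^0[\mathcal L_{i,S}\mathcal L_{i,S'}].$$

Let $I=S\cap S'$, and integrate out the entries outside $I$. The entries of a group in one row are identically distributed. So the $i$th factor equals one plus the $\chi^2$-divergence of the law of $(Z_{i,I},Y_i)$ from the product of its marginals.

Put $V=a\sum_{k\in I}Z_{i,k}$, and let $V'$ be an independent copy. The response $Y_i$ is $V+w_i$ plus an independent variable. Data processing, followed by convexity of $\chi^2$ in its second argument, bounds the factor by
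$$1+\mathbb E\chi^2\big(N(V,1),N(V',1)\big)=\mathbb Ee^{(V-V')^2}\le(1-8a^2|I|)^{-1/2}\le e^{8a^2|I|}.$$
Here we used that $V-V'$ is sub-Gaussian with variance proxy $4a^2|I|$, and that $8a^2s\le1/2$.

The product over at most $2T$ rows is at most $d^{\delta|I|/8}$. Since $|I|$ is Binomial$(s,1/M)$,
$$1+\chi^2(P_\kappa,P_\kappa^0)\le(1+d^{\delta/8}/M)^s\le\exp(d^{-\delta/8})\le5/4 .$$
Total variation is at most $\frac12\sqrt{\chi^2}$, which proves the lemma. ∎

### 6.5 Completing the proof

Let $E_r$ be the event that $B_{\cdot,r}=0$ in every row, while at time 0 of $X'$ we have $B'_{0,r}=1$ and $B'_{0,r'}=0$ for all $r'\neq r$. These events are disjoint.

The variables $B'_{0,r}$ and $B'_{-1,r}$ use trigger times of opposite parity. So $E_r$ requires at least one of $W$ bits to equal 1, and at most $2T$ other bits to equal 0. Hence $\mathbb P(E_r)\ge cW/T$.

Fix trigger bits in $E_r$. Flipping $\kappa_r$ leaves $P_\kappa^0$ unchanged, so by Lemma 6 it changes $P_\kappa$ by at most $1/2$ in total variation. The vector $Z'$ is independent of $(\kappa,S,Z,Y)$. Thus $1\{\psi>0\}\ne\kappa_r$ with probability at least $1/4$.

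On the other hand, $B'_0(\kappa)=\kappa_r$. By Hoeffding's inequality,
$$(2\kappa_r-1)\sum_{k\in S}Z_k'\ge s/4$$
with probability at least $1-e^{-s/32}\ge7/8$. The conditional risk is therefore at least $\frac18(as/4)^2$. Summing over $r$ and returning to the true law gives
$$\mathfrak M(b)\ge a^2s^2\Big(\frac{cKW}T-4d^{-3}\Big)\ge c\,\frac{(s\Lambda)^2}{mT}.$$

The other two terms follow from the usual argument [15]. Make every node except $j$ parentless with offset zero, and give $j$ no children. Then $\beta(\ell)=0$ for $\ell\ge2$. As in Section 6.4, the risk is at least that of regression with $T+2$ independent rows from $Q_0$.

Odd functions have $Q_0$-mean zero. By (2), two odd additive functions $g,g'$ are at squared distance at least $p_-\|g-g'\|_2^2$. The corresponding Kullback–Leibler divergence is at most $CT\|g-g'\|_2^2$. The Gilbert–Varshamov bound supplies two packings within the class:

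- $e^{cs\Lambda}$ functions $c'\nu\sum_{k\in S}\sin x_k$, with $|S|=s$ and pairwise $|S\triangle S'|\ge s/2$.
- In the Sobolev case, $e^{csN_0}$ functions $c'T^{-1/2}\sum_{k\in S_0}\sum_{\omega\le N_0}\pm\sin(\omega x_k)$, any two differing in a constant fraction of signs. Here $|S_0|=s$ and $N_0=\lfloor T^{1/(2\alpha+1)}\rfloor$.

For small $c'$, the divergences are a small fraction of the log-cardinalities. Fano's inequality [17] gives the lower bounds $cs\nu^2$ and $cs\epsilon_T^2$. In the finite-rank case $\epsilon_T^2\le C\nu^2$, so the first packing suffices. The largest of the three bounds is comparable to their sum. ∎

## Appendix

We prove Lemmas 1, 2, 4 and 5. None of them uses mixing, which the upper bound needs only for the delayed comparison in Section 5.4, an idea from [1, 2]. Controlling the design through conditional variances and martingales follows [9]. The passage from sparse to general functions uses Maurey's sampling argument, as in [14].

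### A.1 Proof of Lemma 1

(1) Boundedness gives $\mathbb Ee^{\pm(h_l-\mathbb Eh_l)}\le e^{C\,{\rm Var}\,h_l}$. Multiply over $l\ne k$. The sum of the variances, the sum of the absolute means, and $\|h_k\|_\infty$ are all at most $C$.

(2) By part 1, for integers $r\ge2$,
$$\mathbb E|V|^r\le Cr!\,\mathbb E|a(U_k)|^r\le Cr!\,(2J)^{(r-2)/2}.$$
Expanding the exponential gives $\mathbb Ee^{tV}\le1+t\mathbb EV+Ct^2$ for $|t|\le c/\sqrt J$.

(3) Scale so that $B=1$. Let $g_k'$ be an independent copy of $g_k(U_k)$. For $|t|\le1/2$,
$$|Q_\theta e^{\mathrm itg_k}|^2=\mathbb E\cos\big(t(g_k-g_k')\big)\le1-\tfrac12t^2\,{\rm Var}\,g_k.$$
Hence $|Q_\theta e^{\mathrm itg}|\le\exp(-t^2p_-\|g\|_2^2/4)$. Write $e^{-x^2}=\mathbb Ee^{\mathrm iGx}$ with $G\sim N(0,2)$. Use the last bound when $1/4\le|G|\le1/2$, and the bound 1 otherwise. This gives $Q_\theta e^{-g^2}\le1-c\|g\|_2^2$. ∎

### A.2 Proof of Lemma 2

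In the finite-rank case $J\ge\xi$, so $\Delta^{>J}=0$.

In the Sobolev case, Assumption 1 gives $J\le N\le T\lambda^2$ and makes $N\lambda^2$ small. On $\mathcal T_N$ we have $\|g\|_{\mathcal H}\le\|g\|_2/\lambda$. The function $h=f^{>N}$ satisfies $\|h_k\|_2\le\lambda$, so it is noise-like. Each of the next three statements holds with probability at least $1-CT^{-2}$.

**(a)** *For every coordinate and all $a\in\mathcal T_N$, $\|a\|_n\le C\|a\|_2$ and $|\langle a,w\rangle_n|\le C\lambda\|a\|_2$.*

For a unit vector $a$ we have $a^2\le2N$, so $Q_ie^{a^2/(2N)}\le e^{p_+/N}$. Thus $\mathbb P(\|a\|_n^2>2p_++2)\le e^{-n/N}$. Also, $\exp(\pm\lambda n\langle a,w\rangle_n-\lambda^2n\|a\|_n^2/2)$ has mean one. Apply Markov's inequality and a union bound over coordinates and a $1/2$-net of the sphere. This succeeds because $\log(d\,5^{2N}T^2)\le CT\lambda^2\le n/N$.

**(b)** *$\|h\|_n^2\le Cs\lambda^2$.*

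By Lemma 1(1), $\max_i|h(U_i)|\le3\log T$ with the required probability. The Chernoff bound in (a), applied to $\min(h^2,9\log^2T)$, gives
$$n\|h\|_n^2\le2\sum_iQ_ih^2+18\log^3T.$$
Both terms are at most $CTs\lambda^2$.

**(c)** *Put $\rho=\sqrt s\lambda/2$, and fix a constant $C'$. Every $C's$-sparse $g\in\mathcal T_N^d$ with $\max_k\|g_k\|_{\mathcal H}\le2$ and $\|g\|_2\ge\rho$ satisfies $\|g\|_n^2\ge c_0\rho^2$. The constant $c_0$ does not depend on $C'$.*

By scaling, assume $\|g\|_2=\rho$. By (1), Lemma 1(3) applies with $B=C\rho^{1-1/(2\alpha)}$. Iterating it gives
$$\mathbb P(\|g\|_n^2\le c\rho^2/2)\le\exp\{-cn\rho^2/(2B^2)\}.$$
The set of such $g$ contains a $T^{-2}$-net in $\|\cdot\|_2$ of log-cardinality at most
$$CC's(\log d+N\log T)\le CC'n\rho^2\log T.$$
Assumption 1 makes $C'B^2\log T$ small, so the union bound succeeds. The net error in supremum norm is at most $C\sqrt{C'sN}\,T^{-2}$, which is negligible compared with $\rho$.

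Now let $u=\tilde g-f^{\le N}$. For large $A_1$, optimality of $\tilde g$ together with (a) and (b) gives
$$\tfrac14\|u\|_n^2+\tfrac12A_1\lambda\|u\|_{2,1}\le Cs\lambda^2+2A_1\sqrt s\,\lambda\|u\|_2 .$$
Suppose $\|u\|_2=t\sqrt s\lambda$ with $t\ge1$, and set $g=u/t$. Then $\|g\|_n^2\le Cs\lambda^2/t$ and $\|g\|_{2,1}\le C''s\lambda$.

Fix a small $\varepsilon>0$. Form $g'$ by keeping each non-zero component $g_k$ independently with probability $q_k=\min\{1,\|g_k\|_2/(\varepsilon\lambda)\}$, and dividing it by $q_k$. This function has three properties.

- All its components have $\mathcal H$-norm at most 2.
- The components with $q_k=1$ have total squared norm at least $(1-\varepsilon C'')s\lambda^2\ge\rho^2$.
- With probability at least $1/2$, it is $(2C''s/\varepsilon)$-sparse.

Average over this sampling only. Statements (c) and (a) give
$$c_0\rho^2/2\le\mathbb E\|g'\|_n^2\le\|g\|_n^2+\sum_{0<q_k<1}\frac{\|g_k\|_n^2}{q_k}\le\Big(\frac Ct+C\varepsilon\Big)s\lambda^2 .$$
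For small $\varepsilon$ this forces $t\le C$. Hence $\|\tilde g-f\|_2\le C\sqrt s\lambda$. Since $\tilde f$ is a best $s$-sparse approximation of $\tilde g$, we have $\|\Delta\|_2\le2\|\tilde g-f\|_2$. ∎

### A.3 Proof of Lemma 4

For (4), iterate Lemma 1(2) with $t=\pm\nu$, and take a union bound over $\mathcal A$. We have $\log|\mathcal A|\le C\Lambda$, and the convex hull of $\mathcal A$ contains the $\|\cdot\|_{2,1}$-ball of radius $1/2$. This gives (4) for all $u$.

For (5), first fix a $2s$-sparse $u$ with $\|u\|_2=1$. Write $u(U_i)=\bar u_i+\zeta_i$ with $\bar u_i=Q_iu$. Hoeffding's lemma gives $Q_ie^{t\zeta_i}\le e^{Jt^2}$. For $0<x\le1$, the resulting exponential supermartingales give
$$\mathbb P\Big(\Big|\sum_i2\bar u_i\zeta_i\Big|>x\sum_i\bar u_i^2+xn\Big)\le2e^{-x^2n/(4J)},$$
$$\mathbb P\Big(\Big|\sum_i(\zeta_i^2-Q_i\zeta_i^2)\Big|>xn\Big)\le2e^{-cx^2n/J^2}.$$
We have $n\|u\|_Q^2\ge\sum_i\bar u_i^2+p_-n$. So outside these two events,
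$$\big|\|u\|_n^2-\|u\|_Q^2\big|\le Cx\|u\|_Q^2.\tag{11}$$

Take $x^2=Cs\nu^2\log^3T$, and apply a union bound over $T^{-3}$-nets of all the $2s$-sparse unit spheres. Their total log-cardinality is at most $Cs\Lambda\log T$. Both quadratic forms have norm at most $4sJ\le T$ on each sparse subspace, so (11) extends from the nets to these subspaces. By symmetry of the forms, $s$-sparse $u,u'$ then satisfy
$$|\langle u,u'\rangle_n-\langle u,u'\rangle_Q|\le Cx\|u\|_Q\|u'\|_Q.\tag{12}$$

For general $u\ne0$, draw $\|u\|_{2,1}u_k/\|u_k\|_2$ with probability $\|u_k\|_2/\|u\|_{2,1}$. Let $\tilde u$ be the average of $s$ independent draws. Then $\tilde u$ is $s$-sparse, $\mathbb E\tilde u=u$ and $\mathbb E\|\tilde u\|_Q^2\le[u]^2$. Apply (12) to independent $\tilde u,\tilde u'$ and take expectations. ∎

### A.4 Proof of Lemma 5

(1) Suppose all multipliers equal 1. Both gates then map the exact inputs $\pm\pi/2$ to the exact correct output. Their gradients vanish there, because $\cos(\pm\pi/2)=0$. Choose $\varepsilon_0$ so that the gradients have $\ell_1$-norm at most $1/4$ on encodings. Then choose $\eta_0$ by continuity.

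(2) A relay acts on phases by $\Phi_\zeta(\theta)=\frac\pi2{\rm Im}(\zeta e^{\mathrm i\theta})$. On $\varepsilon_0\le|\theta|\le2$, the iterates of $\Phi_1=\frac\pi2\sin$ converge uniformly to $\frac\pi2{\rm sign}\,\theta$. After reducing $\eta_0$, there is therefore a constant $D_0$ for which the following hold.

- Any $D_0$ good relays turn such a phase into an encoding of its sign.
- Good relays take values in $[-2,2]$.
- Good relays satisfy $\Phi_\zeta'\ge3/2$ on $[-\varepsilon_0,\varepsilon_0]$.

With $\eta_0$ now fixed, Hoeffding's inequality gives the bound $d^{-10}$ once the constant in $n_0$ is large.

Fix good multipliers for the $D$ relays of a trigger. If the last phase encodes no bit, iterates $0,\dots,D-D_0$ all lie in $[-\varepsilon_0,\varepsilon_0]$. By the expansion property, the initial phases for which this happens lie in an interval of length $C(2/3)^D$.

The initial phase $\vartheta+\sigma/4$ is independent of those multipliers. For any interval $I$, $\mathbb P(\sin w\in I)\le C\sqrt{|I|}$. Conditioning on all but one summand of $\sigma$ bounds the total failure probability by
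$$Dd^{-10}+C\sqrt{n_0(2/3)^D}\le d^{-9}.$$

(3) We have $|\sigma|\le\sqrt e$. So the last phase is positive with probability at most $Dd^{-10}<1/T$ when $\vartheta=-1$, and at least $1-Dd^{-10}$ when $\vartheta=1$. This probability is continuous in $\vartheta$, because shifting the means of finitely many Gaussian nodes is continuous in total variation. The intermediate value theorem completes the proof. ∎
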